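# An Elementary Proof of Size and Power for Inference in Duration Models with Endogenous Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the size and power theorem of Sakaguchi (2021) for transformation models with endogenous censoring. The existing argument combines limit theory for U-processes with the general theorems of Andrews and Shi (2013). We use neither. The test statistic is a series with summable weights, so a variance bound and the finite-dimensional central limit theorem suffice, and no compactness of the covariance kernels is needed. The power statement is proved for the original procedure. The size statement is false as printed. We prove it with three corrections and show by counterexample that none of them can be dropped.

## 1 Introduction

Spells of unemployment or illness are often only partly observed, and the reason observation stops may be related to the length of the spell. Sakaguchi (2021) studies this problem in the transformation model

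$$Y^*=\Lambda(X'\beta_0+U), \tag{1.1}$$

leaving $\Lambda$, the distribution of $U$, and the censoring mechanism unspecified. He derives bounds on $\beta_0$ and $\Lambda^{-1}$, and builds a confidence set for $\beta_0$ from infinitely many U-statistics. The bounds have short proofs. The main theorem, his Theorem 3.1, asserts that the confidence set has the correct uniform asymptotic size and excludes fixed alternatives.

The proof of that theorem has two layers. The first shows that the moment functions form Euclidean classes and applies results of Nolan and Pollard (1987, 1988) and Sherman (1994). The second appeals to Theorems 2(b) and 3 and several lemmas of Andrews and Shi (2013) (hereafter AS), whose proof of the coverage inequality alone takes about ten pages of their supplement.

In this paper, we replace both layers with three observations.

1. An algebraic identity shows that every estimated variance is at least $-1/n$. This controls all the denominators of the statistic without a uniform law of large numbers.
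2. The terms of the statistic then have bounded means and summable weights. Only finite-dimensional limits matter, so no functional central limit theorem is needed.
3. There are countably many instruments. Along a diagonal subsequence, every covariance and every rescaled moment converges, and the statistic and its critical value can be compared with one fixed random variable.

One qualification is essential: the printed size statement is false. The simulated process must have the covariance of the U-statistics, a small constant must be added to the critical value, and exact size requires a binding moment. The route through AS needs these corrections too, so they are not the source of the simplification. We leave the test statistic and the moment selection rule unchanged. All our comments refer to the July 2021 arXiv version of the paper.

This paper is most closely related to Sakaguchi (2021) and AS. The additive constant and the need for a binding distribution both appear in AS. Later work, such as Andrews and Shi (2017) and Fankhauser and Peled (2026), also proceeds through empirical process conditions, and we know of no earlier elementary proof of the theorem. Our tools are classical. The subsequence argument is that of Andrews and Guggenberger (2009) and Andrews and Soares (2010) for finitely many inequalities. The projection is due to Hoeffding (1948) and the covariance estimator to Sen (1960). The simulated process is the jackknife multiplier bootstrap studied by Chen and Kato (2020). Chakraborty and Das (2026) study the related problem of bootstrapping Hilbert-space norms of U-statistics.

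Section 2 recalls the model and the bounds. Section 3 describes the procedure and states the theorem. Section 4 gives the counterexamples, and Section 5 concludes. The theorems are proved in Appendices A and B.

## 2 Model and Identification

We include the two identification theorems of Sakaguchi (2021) for completeness. Their proofs are condensed versions of his, which build on Han (1987) and Chen (2002).

### 2.1 Model

Let $X$ have support $\mathcal X\subseteq\mathbb R^k$, and let $\beta_0\in B\equiv\{-1,1\}\times\mathbb R^{k-1}$. For a censoring time $C_i$, put $D_i=I[Y_i^*\le C_i]$ and $Y_{0i}=\min\{Y_i^*,C_i\}$. Put $Y_{1i}=Y_i^*$ if $D_i=1$ and $Y_{1i}=+\infty$ otherwise. The data are $W_i=(Y_{1i},Y_{0i},X_i)$, and $Y_{0i}\le Y_i^*\le Y_{1i}$.

**Assumption 2.1.** $\Lambda$ is nondecreasing and not constant.

**Assumption 2.2.** The triples $(U_i,C_i,X_i)$ are i.i.d., and $Y_i^*$ is given by (1.1).

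**Assumption 2.3.** $U$ and $X$ are independent.

We fix a version of the conditional law of $(U,C)$ given $X=x$ under which $U$ has its unconditional law for every $x$.

### 2.2 Identification of the Regression Parameters

Let $B_I$ be the set of $\beta\in B$ such that, for all $(x_i,x_j)\in\mathcal X^2$,

$$x_i'\beta\ge x_j'\beta\ \Longrightarrow\ P(Y_{1i}\ge Y_{0j}\mid x_i,x_j)\ge\tfrac12 .$$

**Assumption 2.4.** With positive probability, $P(Y_{1i}\ge Y_{0j}\mid X_i,X_j)<1/2$.

**Theorem 2.1.** *Under Assumptions 2.1–2.4, $\beta_0\in B_I$ and $B_I\neq B$.*

### 2.3 Identification of the Transformation Function

**Assumption 2.5.** $\Lambda$ is strictly increasing.

Write $T=\Lambda^{-1}$, normalized by $T(\tilde y)=0$. Let $T_{I,\beta}(y)$ be the set of $t$ such that, for all $(x_i,x_j)\in\mathcal X^2$,

$$(x_i-x_j)'\beta\ge t\ \Longrightarrow\ P(Y_{1i}\ge y\mid x_i)\ge P(Y_{0j}\ge\tilde y\mid x_j).$$

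**Theorem 2.2.** *Under Assumptions 2.2, 2.3 and 2.5, $T(y)\in\bigcup_{\beta\in B_I}T_{I,\beta}(y)$ for every $y$ in the domain of $T$.*

## 3 Inference

This section defines the confidence set and states the main theorem. The $W_i$ are i.i.d. with law $P$, and $n\ge3$. Dependence on $(\beta,P)$ is usually suppressed.

### 3.1 Test Statistic and Critical Value

The moment function is

$$m(W_i,W_j)=-\tfrac12+I[Y_{1i}\ge Y_{0j}]\,I[X_i'\beta\ge X_j'\beta]+I[Y_{1j}>Y_{0i}]\,I[X_j'\beta>X_i'\beta].$$

It takes the values $\pm1/2$. The null hypothesis is

$$E_P[m(W_1,W_2)\mid X_1,X_2]\ge0\quad\text{a.s.} \tag{3.1}$$

To form instruments, apply a fixed one-to-one rescaling that places the covariates in $(0,1]^p\times\mathcal X_2$, with $\mathcal X_2$ finite. A cell of level $r=1,2,\dots$ is a set

$$\prod_{u=1}^p\Big(\frac{l_u-1}{2r},\frac{l_u}{2r}\Big]\times\{z\},\qquad l_u\in\{1,\dots,2r\},\quad z\in\mathcal X_2 .$$

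An instrument of level $r$ is the indicator $g(x_i,x_j)$ of a product of two such cells. Its weight is $\lambda_g=(r^2+100)^{-1}((2r)^p|\mathcal X_2|)^{-2}$. The family $\mathcal G$ of instruments of all levels is countable, and

$$\sum_{g\in\mathcal G}\lambda_g=\sum_{r\ge1}(r^2+100)^{-1}<1 .$$

For $g,g^*\in\mathcal G\cup\{1\}$, let $f_g(W_i,W_j)=m(W_i,W_j)g(X_i,X_j)$ and

$$\bar m_n(g)=\frac1{n(n-1)}\sum_{i\ne j}f_g(W_i,W_j),$$

$$\hat h_n(g,g^*)=\frac{1}{n(n-1)(n-2)}\sum_{i,j,l\text{ distinct}}f_g(W_i,W_j)f_{g^*}(W_i,W_l)-\bar m_n(g)\bar m_n(g^*).$$

Fix $\epsilon>0$, and put $\hat\sigma_n^2=\hat h_n(1,1)$ and $\bar\sigma_n^2(g)=\hat h_n(g,g)+\epsilon\hat\sigma_n^2$. With $[x]_-=\max\{-x,0\}$, Sakaguchi's untruncated statistic and moment selection function are

$$T_n=\sum_{g\in\mathcal G}\lambda_g\frac{[\sqrt n\,\bar m_n(g)]_-^2}{\bar\sigma_n^2(g)},\qquad 
\varphi_n(g)=\hat\sigma_n^2B_n\,I\big[\sqrt n\,\bar m_n(g)>\kappa_n\bar\sigma_n(g)\big].$$

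The tuning parameters $B_n,\kappa_n\ge0$ may depend on the data.

**Assumption 3.1.** Along every sequence $(\beta_n,P_n)$ in the class under consideration, $B_n\to\infty$, $\kappa_n\to\infty$ and $\kappa_n/\sqrt n\to0$ in probability.

The population quantities are

$$\mu(g)=Ef_g(W_1,W_2),\quad a_g(w)=Ef_g(w,W_2),\quad b_g(w)=Ef_g(W_2,w),\quad \psi_g=a_g+b_g-2\mu(g),$$

$$h(g,g^*)=\operatorname{Cov}(a_g(W_1),a_{g^*}(W_1)),\quad \Omega(g,g^*)=E[\psi_g(W_1)\psi_{g^*}(W_1)],\quad\sigma^2=h(1,1).$$

The estimator $\hat h_n$ targets $h$. The asymptotic covariance of $\sqrt n\,\bar m_n$ is instead $\Omega$, because each observation enters both arguments of $f_g$. We therefore set

$$\hat\psi_i(g)=\frac1{n-1}\sum_{j\ne i}\{f_g(W_i,W_j)+f_g(W_j,W_i)\}-2\bar m_n(g),\qquad v_n(g)=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\hat\psi_i(g),$$

where the $\zeta_i$ are i.i.d. standard normal and independent of the data. Given the data, $v_n$ is centered Gaussian with covariance $\hat\Omega_n(g,g^*)=n^{-1}\sum_i\hat\psi_i(g)\hat\psi_i(g^*)$.

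For $0<\eta<\alpha<1/2$, let $\hat c_n$ be the conditional $1-\alpha+\eta$ quantile of

$$T_n^*=\sum_{g\in\mathcal G}\lambda_g\frac{[v_n(g)+\varphi_n(g)]_-^2}{\bar\sigma_n^2(g)} .$$

The confidence set is

$$\widehat{CS}_{n,\eta}=\{\beta\in B:T_n\le\hat c_n+\eta\}. \tag{3.2}$$

If $\hat\sigma_n^2$ or some $\bar\sigma_n^2(g)$ is not positive, membership may be decided arbitrarily.

The *original set* of Sakaguchi (2021) differs in two ways: $v_n$ has covariance $\hat h_n$, and the term $+\eta$ in (3.2) is absent. When $\hat h_n$ is not positive semidefinite, no such $v_n$ exists. In that case we substitute the sample covariance of the row means $(n-1)^{-1}\sum_{j\ne i}f_g(W_i,W_j)$, which is within $1/n$ of $\hat h_n$ by (B.2) below.

### 3.2 Asymptotic Size and Power Properties

Let $\mathcal Q$ be the set of pairs $(\beta,P)$ that satisfy (3.1), have covariates in $\mathcal X$, and have $\sigma^2>0$. The last condition is implicit in Sakaguchi (2021), who treats the U-statistic as nondegenerate and divides by $\sigma$ in his proof.

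**Theorem 3.1.** *Let $0<\eta<\alpha<1/2$.*

*(a) Let $\mathcal P\subseteq\mathcal Q$ satisfy $\inf_{\mathcal P}\sigma^2>0$ and Assumption 3.1. Then*

$$\liminf_{n\to\infty}\inf_{(\beta,P)\in\mathcal P}P(\beta\in\widehat{CS}_{n,\eta})\ge1-\alpha. \tag{3.3}$$

*If some pair in $\mathcal P$ has a binding moment, in the sense that $\mu(g)=0<\Omega(g,g)$ for some $g\in\mathcal G$, then*

$$\lim_{\eta\downarrow0}\liminf_{n\to\infty}\inf_{(\beta,P)\in\mathcal P}P(\beta\in\widehat{CS}_{n,\eta})=1-\alpha. \tag{3.4}$$

*(b) Let $(\tilde\beta,P)$ have $\sigma^2>0$ and violate (3.1). Then $P(\tilde\beta\in\widehat{CS}_{n,\eta})\to0$. The same holds for the original set.*

The proof is in Appendix B. The following remarks compare the hypotheses with the original ones.

**Remark 3.1.** Sakaguchi (2021) takes $\mathcal P=\{(\beta,P)\in\mathcal Q:h\in\mathcal H\}$, where $\mathcal H$ is a set of kernels arising from $\mathcal Q$ that is compact in the uniform metric. The level-one instruments sum to one, so $\sigma^2$ is a finite sum of entries of $h$. It is thus continuous and positive on $\mathcal H$, hence bounded away from zero. Every such class therefore meets the variance condition in (a).

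**Remark 3.2.** Assumption 3.1 covers his tuning parameters

$$B_n=(0.8\ln n/\ln\ln n)^{1/2},\qquad \kappa_n=\big(0.6(1-\hat p^{1/3})^{2/5}\ln n\big)^{1/2},$$

where $\hat p$ is the sample censoring rate. Two censored observations give $m=1/2$, so $\sigma^2\le\operatorname{Var}(m)\le P(m=-1/2)\le2P(D=1)$. Hence $\hat p$ is bounded away from one with probability tending to one, uniformly on $\mathcal P$.

**Remark 3.3.** His alternatives are those for which, with positive probability, $X_i'\tilde\beta\ge X_j'\tilde\beta$ and $P(Y_{1i}\ge Y_{0j}\mid X_i,X_j)<1/2$. (The printed definition has an implication sign where a conjunction is meant.) The conditional mean of $m$ is negative on this event, so (b) applies.

## 4 Counterexamples

The printed theorem asserts (3.4) for the original set and every compact $\mathcal H$. This section shows that undoing any one of our three corrections makes (3.4) false. The proof of Theorem 3.1 does not use these examples.

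In the first two examples there is no censoring. The covariate takes two values $z_1,z_2$ that lie in different cells at every level and satisfy $z_1'\beta>z_2'\beta$. Both $T_n$ and $T_n^*$ then reduce to four equally weighted terms, indexed by $g_{uv}=I[(X_i,X_j)=(z_u,z_v)]$.

### 4.1 The Covariance

Let $z_1,z_2$ be equally likely, and let $Y^*$ be uniform on $(0,1)$ and independent of $X$. Then (3.1) holds with equality. The variables $e_u=\frac12I[X=z_u](Y^*-\frac12)$ are uncorrelated and have variance $1/96$. In the order $g_{11},g_{12},g_{21},g_{22}$,

$$(a_g)=(e_1,\ e_1,\ -e_2,\ e_2),\qquad(\psi_g)=(0,\ e_1-e_2,\ e_1-e_2,\ 0).$$

Thus $\sigma^2=1/24$ and the four denominators have a common limit. Also, $\varphi_n=0$ with probability tending to one.

Let $N_1,N_2$ be independent standard normals. By Lemma B.1, after rescaling by a common constant, $T_n$ converges in law to $4[N_1]_-^2$. With the original covariance, the conditional law of $T_n^*$ converges in probability to that of $2[N_1]_-^2+N_2^2$. Splitting on the sign of $N_1$ gives

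$$P(2[N_1]_-^2+N_2^2>10)\le\tfrac12P(\chi_2^2>5)+\tfrac12P(\chi^2_2>10)=\tfrac12(e^{-5/2}+e^{-5})<0.045 .$$

For $\alpha=0.05$ and $\eta\le0.005$, the rescaled quantile is therefore at most $10$ with probability tending to one. With or without the additive $\eta$, the limiting coverage as $\eta\downarrow0$ is at most

$$P(4[N_1]_-^2\le10)=\Phi(\sqrt{2.5})<0.944 .$$

### 4.2 The Additive Constant

This example uses a rare compensating outcome, in the manner of Bahadur and Savage (1956). Let $d=n^{-1/4}$ and $P_n(X=z_1)=n^{-7/8}$, with $n$ large.

- Given $X=z_1$, let $Y^*=4$ with probability $2d$, and $Y^*=2$ otherwise.
- Given $X=z_2$, let $Y^*=1$ with probability $\frac12-d$, and $Y^*=3$ otherwise.

The conditional mean of $m$ is $2d^2$ at unequal covariates and at least $1/4$ at equal ones. So (3.1) holds, which is all that the size statement requires of the model. The kernels $h$ converge uniformly to that of the limit law, which belongs to $\mathcal Q$ and has $\sigma^2=1/16$. Together with this limit they form a compact set.

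Let $N$ count the observations at $z_1$, and let $\frac12-\hat d$ be the fraction of ones among the others. Then $N/n^{1/8}\to1$ and $\hat d/d\to1$ in probability. The value $4$ appears with probability at most $2n^{-1/8}$. In its absence,

$$\bar m_n(g_{12})=-\frac{N(n-N)}{n(n-1)}\hat d .$$

Since $\bar\sigma_n^2(g)\le(1+\epsilon)/4$, there is $c>0$ such that $T_n\ge cn^{-5/4}$ with probability tending to one.

On the same event, consider $g\ne g_{22}$. The row and column means of $f_g$ are bounded in absolute value by $|\hat d|+N/n$ at the $N$ rare observations, and by $N/n$ at the others. For either choice of covariance (use (B.2) for $\hat h_n$), the conditional variance of $v_n(g)$ is therefore

$$O_p(Nd^2/n+N^2/n^2)=O_p(n^{-11/8}).$$

The remaining term of $T_n^*$ vanishes with conditional probability tending to one, since $\varphi_n(g_{22})\to\infty$ in probability. Markov's inequality gives $\hat c_n=O_p(n^{-11/8})$. Hence $P_n(T_n\le\hat c_n)\to0$ for every $\eta\in(0,\alpha)$. Without the additive constant, the left side of (3.4) is zero.

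### 4.3 The Binding Moment

Let $\mathcal X$ be a single point, so that $h$ is determined by $\sigma^2$. Let $F_0$ be the distribution function of $Y_{0i}$, and put $V=F_0(Y_{1i})$. Then $\mu=EV-\frac12$ and $\sigma^2=\operatorname{Var}(V)$. Since $V\ge F_0(Y_{0i})$, we have $P(V\le t)\le t$ on $[0,1]$, and so $E(1-V)^2\le1/3$. Consequently,

$$\sigma^2\le\tfrac13-(\tfrac12-\mu)^2\le\tfrac1{12}+\mu .$$

A uniform $Y^*$ on $(0,1)$ censored at $C=1/2$ has $\sigma^2=29/192$. Let $\mathcal H$ consist of this one kernel. Every pair in the resulting class has $\mu\ge13/192$. By Lemma B.1, $P(T_n=0)\to1$ uniformly, so the left side of (3.4) is one.

## 5 Concluding Remarks

We have proved the power theorem of Sakaguchi (2021) and a corrected size theorem, the latter without compactness. The size argument uses only that the kernels are bounded, the instruments countable, and the weights summable. The shape of the cells enters once, in the proof of power. The method relies on the statistic being a weighted sum, and it does not cover the Kolmogorov–Smirnov statistics that AS also treat.

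# Appendix

## A Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** Suppose $x_i'\beta_0\ge x_j'\beta_0$. The event $U_i\ge U_j$ has conditional probability at least $1/2$ by symmetry, and on it $Y_{1i}\ge Y_i^*\ge Y_j^*\ge Y_{0j}$. Hence $\beta_0\in B_I$. A pair as in Assumption 2.4 must then have $x_i'\beta_0<x_j'\beta_0$, which shows that $-\beta_0\in B\setminus B_I$. ∎

**Proof of Theorem 2.2.** The proof that $\beta_0\in B_I$ did not use Assumption 2.4. If $(x_i-x_j)'\beta_0\ge T(y)$, then

$$P(Y_{1i}\ge y\mid x_i)\ge P(U\ge T(y)-x_i'\beta_0)\ge P(U\ge-x_j'\beta_0)\ge P(Y_{0j}\ge\tilde y\mid x_j).$$

Thus $T(y)\in T_{I,\beta_0}(y)$. ∎

## B Proof of Theorem 3.1

We write $\rightsquigarrow$ for convergence in law, and $P^*,E^*$ for probability and expectation given the data. Besides the portmanteau and Slutsky theorems, we use two textbook results.

- *Central limit theorem.* For each $n$, let $V_{n1},\dots,V_{nn}$ be i.i.d. centered vectors in $\mathbb R^d$, bounded uniformly in $n$. If their covariance matrices converge to $\Sigma$, then $n^{-1/2}\sum_iV_{ni}\rightsquigarrow N(0,\Sigma)$.
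- *Lévy's upward theorem.* If $V$ is integrable and the $\sigma$-fields $\mathcal F_\ell$ increase and generate $\mathcal F$, then $E[V\mid\mathcal F_\ell]\to E[V\mid\mathcal F]$ a.s.

Put $Z_n(g)=\sqrt n(\bar m_n(g)-\mu(g))$. We need three lemmas. The second is the usual truncation argument (compare Billingsley, 1999, Theorem 3.2). The third is needed only for (3.4). It is an easy case of known results on convex functionals of Gaussian processes (Davydov, Lifshits and Smorodina, 1998).

**Lemma B.1.** *There is a universal constant $K$ such that, for all $(\beta,P)$ and $g,g^*\in\mathcal G\cup\{1\}$:*

*(a) $EZ_n(g)^2\le K$ and $E\big(Z_n(g)-n^{-1/2}\sum_i\psi_g(W_i)\big)^2\le K/n$;*

*(b) $E|\hat h_n(g,g^*)-h(g,g^*)|+E|\hat\Omega_n(g,g^*)-\Omega(g,g^*)|\le K/\sqrt n$;*

*(c) in every sample, $-1/n\le\hat h_n(g,g)\le1/4$ and $\hat\Omega_n(g,g)\le1$.*

**Lemma B.2.** *Let $A\subseteq\mathcal G$, and let $\xi_n(g)\ge0$ satisfy $E\xi_n(g)\le M<\infty$ for all $n$ and $g\in A$. If the finite-dimensional laws of $\xi_n$ converge to those of $\xi$, then $\sum_A\lambda_g\xi_n(g)\rightsquigarrow\sum_A\lambda_g\xi(g)$, and the limit is finite a.s.*

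**Lemma B.3.** *Let $G$ be a centered Gaussian process on a countable set $A$, and let $S=\sum_Ac_g[G(g)]_-^2$ with constants $c_g>0$. Then $P(S=x)=0$ for $0<x<\infty$.*

**Proof of Lemma B.1.** For a kernel $f$ with $d\le3$ arguments and $|f|\le1$, let $\mathbb U_n[f]$ be its average over ordered tuples of distinct observations. Two summands are independent unless they share an index, and at most a fraction $d^2/n$ of the pairs do. Hence

$$\operatorname{Var}(\mathbb U_n[f])\le d^2/n. \tag{B.1}$$

This gives the first bound in (a). The difference in the second bound equals $\sqrt n\,\mathbb U_n[\rho]$, where

$$\rho(w,w')=f_g(w,w')-a_g(w)-b_g(w')+\mu(g).$$

We have $|\rho|\le2$, and $\rho$ has mean zero given either argument. So $\rho(W_i,W_j)$ and $\rho(W_{i'},W_{j'})$ are uncorrelated unless $\{i,j\}=\{i',j'\}$. This gives $nE(\mathbb U_n[\rho])^2\le8/(n-1)$.

For (b) and (c), take two-argument kernels $f,f^*$ bounded in absolute value by $M\le1$. Let $r_i=(n-1)^{-1}\sum_{j\ne i}f(W_i,W_j)$, and define $r_i^*$ likewise. Expanding the product gives

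$$\frac1n\sum_ir_ir_i^*=\frac{n-2}{n-1}\,\mathbb U_n[f(w_1,w_2)f^*(w_1,w_3)]+\frac1{n-1}\,\mathbb U_n[ff^*]. \tag{B.2}$$

Since $n^{-1}\sum_ir_i=\mathbb U_n[f]$, the sample covariance of $(r_i,r_i^*)$, with divisor $n$, is within $2M^2/(n-1)$ of

$$\Gamma_n=\mathbb U_n[f(w_1,w_2)f^*(w_1,w_3)]-\mathbb U_n[f]\,\mathbb U_n[f^*].$$

Applying (B.1) to these three averages shows that $\Gamma_n$ is within $7/\sqrt n$ in $L^1$ of

$$\operatorname{Cov}\big(E[f(W_1,W_2)\mid W_1],\,E[f^*(W_1,W_2)\mid W_1]\big).$$

For $f=f_g$ and $f^*=f_{g^*}$, we have $M=1/2$ and $\Gamma_n=\hat h_n(g,g^*)$. This proves (b) for $\hat h_n$. A sample variance is nonnegative, so $\hat h_n(g,g)\ge-1/(2(n-1))\ge-1/n$. The upper bound $1/4$ is immediate from the definition.

For $f(w,w')=f_g(w,w')+f_g(w',w)$ and the analogous $f^*$, we have $M=1$. The sample covariance is then $\hat\Omega_n(g,g^*)$ and the population covariance is $\Omega(g,g^*)$. This proves the remaining claims. ∎

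**Proof of Lemma B.2.** Fatou's lemma gives $E\xi(g)\le M$, so the limit has finite mean. Let $u$ be bounded and 1-Lipschitz, and let $J\subseteq A$ be finite. The sums over $J$ converge in law, so

$$\limsup_n\Big|Eu\Big(\sum_A\lambda_g\xi_n(g)\Big)-Eu\Big(\sum_A\lambda_g\xi(g)\Big)\Big|\le2M\sum_{A\setminus J}\lambda_g .$$

Let $J$ increase to $A$. ∎

**Proof of Lemma B.3.** If $S>0$, some $G(g)$ is negative. It therefore suffices to show that $P(S=x,\ G(g)<0)=0$ for each $g$ with $\operatorname{Var}G(g)>0$. By Gaussian regression, $G=G(g)u+G^\perp$, where $u$ is deterministic and $G^\perp$ is independent of $G(g)$. Fix $G^\perp$. As a function of $t=G(g)<0$, the sum $S$ is $c_gt^2$ plus a convex function with values in $[0,\infty]$. It thus equals $x$ for at most two values of $t$. Since $G(g)$ has a density, Fubini's theorem gives the claim. ∎

**Proof of Theorem 3.1.** Put $\tau=\frac\epsilon2\inf_{\mathcal P}\sigma^2$ in part (a) and $\tau=\frac\epsilon2\sigma^2$ in part (b). Let

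$$\mathcal E_n=\{\epsilon\hat\sigma_n^2-1/n\ge\tau\}.$$

By Lemma B.1(b), $P(\mathcal E_n)\to1$, uniformly on $\mathcal P$ in part (a). On $\mathcal E_n$ we have $\varphi_n\ge0$, and Lemma B.1(c) gives, for all $g$ at once,

$$\bar\sigma_n^2(g)\ge\tau,\qquad E^*\frac{[v_n(g)+\varphi_n(g)]_-^2}{\bar\sigma_n^2(g)}\le\frac{E^*v_n(g)^2}{\tau}\le\frac1\tau. \tag{B.3}$$

*Step 1: The statistic.* Choose a subsequence and pairs $(\beta_n,P_n)\in\mathcal P$ along which the coverage probability tends to the left side of (3.3). Write $\mu_n,h_n,\Omega_n$ for the population quantities. The kernels are bounded, $\mu_n\ge0$ by (3.1), and $\mathcal G$ is countable. After passing to a diagonal subsequence, we may assume that for all $g,g^*\in\mathcal G$,

$$\sqrt n\,\mu_n(g)\to\delta(g)\in[0,\infty],\qquad\Omega_n(g,g^*)\to\Omega_\infty(g,g^*),\qquad h_n(g,g)+\epsilon h_n(1,1)\to s^2(g)>0 .$$

Let $G$ be centered Gaussian with covariance $\Omega_\infty$. Put $A=\{g:\delta(g)<\infty\}$ and

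$$S=\sum_{g\in A}\lambda_g\frac{[G(g)]_-^2}{s^2(g)}.$$

This variable has finite mean. Let $F$ be its distribution function, and let $q=\inf\{x:F(x)\ge1-\alpha\}$.

By Lemma B.1(a) and the central limit theorem, the finite-dimensional laws of $Z_n$ converge to those of $G$. By Lemma B.1(b), $\bar\sigma_n^2(g)\to s^2(g)$ in probability. Define $\xi_n(g)=[Z_n(g)+\sqrt n\mu_n(g)]_-^2/\bar\sigma_n^2(g)$ on $\mathcal E_n$, and $\xi_n(g)=0$ otherwise. Then $\xi_n(g)\le Z_n(g)^2/\tau$, so Lemma B.2 applies and yields

$$T_n\rightsquigarrow L\equiv\sum_{g\in A}\lambda_g\frac{[G(g)+\delta(g)]_-^2}{s^2(g)}\le S. \tag{B.4}$$

*Step 2: The critical value.* For $g\in A$, we have $\sqrt n\,\bar m_n(g)=O_p(1)$ while $\kappa_n\to\infty$. So $\varphi_n(g)=0$ with probability tending to one. We thus have countably many limits in probability:

$$I[\mathcal E_n]\to1,\quad\hat\Omega_n(g,g^*)\to\Omega_\infty(g,g^*),\quad\bar\sigma_n^2(g)\to s^2(g),\quad\text{and}\quad\varphi_n(g)\to0\ \text{ if }g\in A. \tag{B.5}$$

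Realize the samples for all $n$ on one product space, and pass to a further subsequence along which all these limits hold a.s. Fix an outcome at which they hold. The finite-dimensional conditional laws of $v_n$ are centered Gaussian with convergent covariances, so they converge to those of $G$. By (B.3) and Lemma B.2, the part of $T_n^*$ indexed by $A$ converges in conditional law to $S$. The other terms are nonnegative, so

$$\limsup_nP^*(T_n^*\le q-\eta/2)\le F(q-\eta/2)<1-\alpha .$$

Hence, almost surely, $\hat c_n\ge q-\eta/2$ for all large $n$. With (B.4), this gives

$$\liminf_nP_n(T_n\le\hat c_n+\eta)\ge\liminf_nP_n(T_n<q+\eta/2)\ge P(L<q+\eta/2)\ge F(q)\ge1-\alpha .$$

This proves (3.3).

*Step 3: Exact size.* Repeat Steps 1 and 2 with $(\beta_n,P_n)$ fixed at a pair that has a binding moment $g_0$. Now $A=\{g:\mu(g)=0\}$ and $L=S$. For $g\notin A$, we have $\bar m_n(g)\to\mu(g)>0$, so Assumption 3.1 gives $\varphi_n(g)\to\infty$ in probability. Add these limits to (B.5). The terms of $T_n^*$ outside $A$ then tend to zero, and Lemma B.2 shows that, almost surely along a subsequence, the whole of $T_n^*$ converges in conditional law to $S$.

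We have $F(0)\le P(G(g_0)\ge0)=1/2$, and $F$ has no jumps on $(0,\infty)$ by Lemma B.3. So each $\gamma\in(1-\alpha,1)$ equals $F(x)$ for some $x>0$. If $1-\alpha+\eta<\gamma$, then almost surely $\hat c_n\le x$ for all large $n$ in the subsequence. By (B.4), the left side of (3.3) is at most $F(x+\eta)$. Let $\eta\downarrow0$ and then $\gamma\downarrow1-\alpha$. Together with (3.3), this proves (3.4).

*Step 4: Power.* Let $\mathcal F_\ell$ be generated by the variables $g(X_1,X_2)$ with $g$ of level $2^\ell$. These $\sigma$-fields increase and generate $\sigma(X_1,X_2)$. If $\mu(g)\ge0$ for every $g$, then $E[m\mid\mathcal F_\ell]\ge0$ for every $\ell$, and Lévy's theorem gives (3.1). Under the hypothesis of (b), some $g$ therefore has $\mu(g)<0$. On $\mathcal E_n$, Lemma B.1(c) gives

$$T_n\ge\frac{4\lambda_g}{1+\epsilon}\,n[\bar m_n(g)]_-^2,$$

which tends to infinity in probability by Lemma B.1(a). On the same event, (B.3) gives $E^*T_n^*\le1/\tau$, so $\hat c_n\le1/(\tau(\alpha-\eta))$ by Markov's inequality. Hence $P(T_n\le\hat c_n+\eta)\to0$.

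The only property of $v_n$ used in this step is $E^*v_n(g)^2\le1$. It also holds for the original covariance, which proves (b) for the original set. ∎
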